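\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\pb}{\mathrm{P}}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{condition}{Condition}

\title{Isotonized Posteriors for Deconvolution from Two Measurements with Unknown One-Sided Noise:\\ Oracle Limits and a Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct confidence intervals for the value $F_0(x)$ of the distribution function of a nonnegative signal $X$, observed through two measurements $X+Y_1$ and $X+Y_2$. The errors are nonnegative and conditionally independent given $X$. Their densities are unknown, may differ, and may depend on $X$. They are assumed to jump at zero and to have, on a bounded window, first derivatives with modulus of continuity $|\log h|^{-a}$. The signal need only have a continuous positive density near $x$. We estimate the Volterra resolvents by convex minimization, insert them in the Isotonic Inverse Posterior of Gili and Jongbloed, and remove the resulting bias by a multiscale shift. For $a>2$, and hence for every H\"older smoothness above one, this posterior has the same Bayes--Chernoff limit as when the noise is known, and its recalibrated credible intervals have asymptotically exact coverage. Under a further positivity condition, estimated weights lower the noise level in the limit to the one set by the Fisher information in both measurements, with known noise and censoring at the end of the window. The threshold is sharp: for $a\le2$, no interval with uniform asymptotic coverage above one half has length $O_P(n^{-1/3})$. For every $a\ge0$ the minimax rate is exactly $n^{-1/3}(\log n)^{(2-a)_+/3}$.
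\end{abstract}

\section{Introduction}

Many quantities can be recorded only after a random delay. An infection, for instance, is noticed when symptoms appear or when antibodies become detectable. Recovering the law of the infection time is a deconvolution problem. The usual solutions take the law of the delay to be known, and to be the same for all infection times. Both assumptions are hard to check, because the delay is not observed.

Under these assumptions, Gili and Jongbloed \cite{GJ} study $Z=X+Y$, where $X\sim F_0$ and $Y$ are nonnegative and $Y$ has a density $k$ with $k(0)>0$. As in \cite{EJZ}, they use the resolvent $p$, defined by $(p*k)(t)=t$, which satisfies $\ex\,p(t-Z)=\int_0^tF_0$. They draw the law $G$ of $Z$ from a Dirichlet posterior and take the slope of the greatest convex minorant of $t\mapsto\int p(t-z)\,dG(z)$. After a universal recalibration, this \emph{Isotonic Inverse Posterior} (IIP) gives asymptotically exact intervals for $F_0(x)$, of length of order $n^{-1/3}$. No density has to be estimated, but the whole function $k$ has to be supplied. We ask what is lost when it is not.

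One measurement is not enough, since a sum of two independent exponential variables does not reveal which one is the signal. We therefore observe $n$ independent copies of a pair
\[
(Z_1,Z_2)=(X+Y_1,\,X+Y_2),\qquad X,Y_1,Y_2\ge0,
\]
where $Y_1$ and $Y_2$ are conditionally independent given $X$. For $r=1,2$, let $k_r(u,z)$ be the unknown density of $Z_r$ given $X=u$. It vanishes for $z<u$, and it need not be a function of $z-u$. Write $K_r\varphi(u)=\ex[\varphi(Z_r)\mid X=u]$.

Fix $0<x<T<\infty$. Our procedures record any measurement above $T$ as a single symbol $\dagger>T$. Let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $\dagger$, and put $k_r(u,\dagger)=\pb(Z_r>T\mid X=u)$. The law $G_0$ of the recorded pair has $\nu\otimes\nu$-density
\[
g_0(z_1,z_2)=\int k_1(u,z_1)k_2(u,z_2)\,dF_0(u),
\]
with marginals $g_1$ and $g_2$. Functions defined on $[0,T]$ are given the value $0$ at $\dagger$.

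Let $\Delta=\{(u,z):0\le u\le z\le T\}$. For $a\ge0$ put $\omega(h)=(1+a+\log(T/h))^{-a}$, $0<h\le T$, and let $\mathcal C_a$ consist of the $q\in C^1(\Delta)$ with
\[
\|q\|:=\|q\|_\infty+\|\nabla q\|_\infty+\sup_{y\ne y'}\frac{|\nabla q(y)-\nabla q(y')|}{\omega(|y-y'|)}<\infty,
\]
where $|\cdot|$ is the maximum norm. Note that $\omega$ is nondecreasing and $\omega(h)/h$ is nonincreasing. For $k,q\in\mathcal C_a$ define
\begin{equation}\label{eq:product}
\begin{split}
(k\circ q)(u,t)&=k(u,u)q(u,t)+\int_u^t\partial_2k(u,z)q(z,t)\,dz\\
&=k(u,t)q(t,t)-\int_u^tk(u,z)\partial_1q(z,t)\,dz.
\end{split}
\end{equation}
The two expressions agree by partial integration. For bounded $w$ on $[0,T]$ let
\[
D_qw(z)=q(z,z)w(z)-\int_z^T\partial_1q(z,t)w(t)\,dt,\qquad 0\le z\le T.
\]
Then $|D_qw|\le\|q\|(|w|+\|w\|_1)$, and Fubini's theorem gives
\begin{equation}\label{eq:KD}
K_rD_qw(u)=\int_u^T(k_r\circ q)(u,t)w(t)\,dt\quad(u\le T),\qquad K_rD_qw(u)=0\quad(u>T).
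\end{equation}
If $k_r\in\mathcal C_a$ is positive on the diagonal, it has a \emph{resolvent} $p_r\in\mathcal C_a$ with $k_r\circ p_r=1$ (Appendix \ref{app:B}). By \eqref{eq:KD}, $\ex\,D_{p_r}\ind_{[0,t]}(Z_r)=\int_0^tF_0$. For a convolution kernel, $D_{p_r}\ind_{[0,t]}(z)$ is the function $p(t-z)$ used in \cite{GJ}.

The second measurement yields a \emph{linear} equation for $p_1$. Let $w$ be a bounded probability density on $[t,T]$, and let $s$ be bounded and vanish outside $[0,t)$. Then $1-K_1D_{p_1}w$ vanishes on $[0,t]$ and $K_2s$ vanishes on $[t,\infty)$. Hence
\begin{equation}\label{eq:moment}
\ex\big[(1-D_{p_1}w(Z_1))\,s(Z_2)\big]=0,
\end{equation}
whatever $F_0$ and $k_2$ are.

We now define the procedure, for $n$ large. Put
\[
L=\log n,\quad m=\lceil n/L\rceil,\quad N=n-2m,\quad b=\frac{T}{\lceil n^{1/6}L^{-(1+a)/3}\rceil},\quad \epsilon=bL^{-a},\quad\delta=b\epsilon.
\]
These choices give
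\begin{equation}\label{eq:scales}
b^2\le\epsilon\le b,\qquad b\,\omega(b)\asymp\epsilon,\qquad \delta\asymp\frac{L}{b\sqrt n}\asymp n^{-1/3}L^{(2-a)/3}.
\end{equation}
Split the sample into parts of sizes $m$, $m$ and $N$, with empirical measures $\mathbb P_m$, $\mathbb P_m'$ and $\mathbb G_N$.

\medskip\noindent\emph{Step 1: estimating the resolvents.}
Let $t_i=ib$ and $I_i=[t_{i-1},t_i)$, the last cell $I_{T/b}$ being closed, and let $\chi_i=\ind_{I_i}/b$. A \emph{step function} is constant on each cell, and $\overline\varphi$ is the step function of cell averages of $\varphi$. Let $\mathcal S_j$ be the space of step functions $s=\sum_{1\le i<j}s_i\ind_{I_i}$. Define
\begin{gather*}
\hat y_l(s)=\mathbb P_m[\chi_l(Z_1)s(Z_2)],\qquad \hat\mu_i=b+\big|\mathbb P_m[\chi_{i+1}(Z_2)-\chi_{i-1}(Z_2)]\big|,\\
\mathcal N(s)=\sum_{l=1}^{T/b}|\hat y_l(s)-\hat y_{l-1}(s)|+b\sum_i|s_i|\hat\mu_i,
\end{gather*}
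noting that $\hat y_0=0$. We measure the failure of \eqref{eq:moment} by the convex functional
\[
\mathcal R(q)=\max_{2\le j\le T/b}\ \sup_{0\ne s\in\mathcal S_j}\frac{\big|\mathbb P_m[(1-\overline{D_q\chi_j}(Z_1))\,s(Z_2)]\big|}{\mathcal N(s)}.
\]
Let $\hat p_1$ minimize $\mathcal R(q)+\epsilon\|q\|$ over $\mathcal C_a$, up to an error $\epsilon$. It can be chosen as a function of finitely many cell counts, so it is measurable. Define $\hat p_2$ by exchanging the measurements.

\medskip\noindent\emph{Step 2: isotonizing the posterior.}
Take weight functions $\lambda_1,\lambda_2$ on $[0,T]\cup\{\dagger\}$. The basic choice is $(\lambda_1,\lambda_2)=(1,0)$. Put
\[
\varphi_t(z_1,z_2)=\lambda_1(z_2)D_{\hat p_1}\ind_{[0,t]}(z_1)+\lambda_2(z_1)D_{\hat p_2}\ind_{[0,t]}(z_2).
\]
For a fixed finite base measure $\alpha$, draw $G$ from the posterior $\mathrm{DP}(\alpha+N\mathbb G_N)$, which we denote by $\Pi_n$. Let $H_G(t)=G\varphi_t$ and $H_n(t)=\mathbb G_N\varphi_t$, and let $H_G^\star,H_n^\star$ be their greatest convex minorants on $[0,T]$.

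\medskip\noindent\emph{Step 3: the shift.}
Our error bound for $\hat p_r$ is only of order $n^{-1/6}$, up to logarithms, so we correct the slopes. Put
\[
h_j=2^{-j}b/\sqrt L,\qquad d_j=2^jb/\sqrt L,\qquad 0\le j\le J,
\]
where $J$ is the largest index with $d_J\le1/L$. Thus $J\asymp L$ and $h_J\asymp b^2$. Let $w_j$ and $v_j$ be the uniform densities on $(x-h_j,x+h_j]$ and $(x-2d_j,x-d_j]$. With $S_j=1-D_{\hat p_1}w_j(Z_1)$ and $S_j'=1-D_{\hat p_2}v_j(Z_2)$, define
\begin{equation}\label{eq:shift}
\psi=1-S_0S_0'-\sum_{j=1}^J(S_j-S_{j-1})S_j',\qquad
\hat\vartheta=\mathbb G_N\psi-\frac{H_n(x+h_J)-H_n(x-h_J)}{2h_J}.
\end{equation}
The posterior draws and the point estimator are
\begin{equation}\label{eq:draws}
\hat F_G(x)=(H_G^\star)'_+(x)+\hat\vartheta,\qquad \hat F_n(x)=(H_n^\star)'_+(x)+\hat\vartheta.
\end{equation}
The factor $S_j'$ acts as a proxy for the event that $X$ exceeds $x-d_j$. It therefore screens out most of the error that $\hat p_1$ makes for smaller signals. As the resolution $h_j$ becomes finer, less screening is needed, and the area $h_jd_j$ can be kept fixed.

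For kernels in $\mathcal C_a$ that are positive on the diagonal, and signals with a continuous positive density near $x$, we obtain the following.
\begin{itemize}
\item[(i)] \textbf{Uncertainty quantification.} If $a>2$, the draws \eqref{eq:draws} have the known-noise limit, and recalibration gives asymptotically exact coverage (Theorem \ref{thm:limit} and Corollary \ref{cor:coverage}). Away from $x$, the signal may have atoms, gaps or a singular part.
\item[(ii)] \textbf{Use of both measurements.} If in addition $k_1(x,\cdot)$ and $k_2(x,\cdot)$ are positive on $[x,T]\cup\{\dagger\}$, estimated weights attain the Fisher information of the recorded pairs with known kernels (Theorem \ref{thm:weights}).
\item[(iii)] \textbf{Sharpness.} Uniformly valid intervals of cube-root length exist if and only if $a>2$, and we determine the minimax rate for every $a\ge0$ (Theorem \ref{thm:sharp}). Over a $C^1$ ball, not knowing the noise costs exactly a factor $(\log n)^{2/3}$ in the rate.
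\end{itemize}

\subsubsection*{Motivation and connections with the literature}

The isotonic inverse estimator and its Chernoff limit are due to van Es, Jongbloed and van Zuijlen \cite{EJZ}. Chakraborty and Ghosal \cite{CG} introduced the Bayes--Chernoff distribution and its recalibration in monotone regression, and \cite{GJ} carried these over to deconvolution. Step 2 is the construction of \cite{GJ}, with estimated resolvents and with weights.

Deconvolution from repeated measurements goes back to Kotlarski \cite{Kot}. Rates of convergence are given in \cite{LV,CK,CGL}, and confidence bands in \cite{AKOW,KSU}. Delaigle, Hall and Meister \cite{DHM} give conditions under which estimating a symmetric error law has no first-order effect on a kernel estimator. These works cover two-sided errors, which we do not. They rely on characteristic functions and on a convolution structure, which is absent here.

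Errors that depend on the signal are studied by Hu and Schennach \cite{HSch}, who use three observed variables. Closest to our model are Hu and Sasaki \cite{HSas}, who identify a discrete signal from two measurements through support restrictions and a triangular decomposition. Likewise, \eqref{eq:moment} is an equation of Gelfand--Levitan--Krein type for the triangular factorization of $g_0$; see \cite{GK}. Our concern is the statistical cost of this factorization, at the level of limit laws and exact rates.

Asking whether an unknown nuisance function can be had at no cost, and estimating it on a vanishing fraction of the sample, follows Bickel \cite{Bic}. Corrections whose bias is a product of two errors are familiar from \cite{RLTV}. Telescoping over rectangles of equal area is Smolyak's device \cite{Smo}. Here the same family of rectangles also produces the lower bound.

\section{Main results}

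The following conditions involve $a\ge0$ and a constant $M\ge1$.

\begin{condition}\label{cond:k}
For $r=1,2$, we have $k_r\in\mathcal C_a$, $\|k_r\|\le M$, and $k_r(u,u)\ge1/M$ on $[0,T]$.
\end{condition}

\begin{condition}\label{cond:F}
The interval $[x-1/M,x+1/M]$ lies in $(0,T)$, and on it $F_0$ has a density $f_0$ with $1/M\le f_0\le M$.
\end{condition}

Let $\mathcal P_a(M)$ be the set of models $(F_0,k_1,k_2)$ satisfying both. To express uniformity we let the model depend on $n$, without showing this in the notation. A sequence of models is \emph{$a$-regular} if it stays in some $\mathcal P_a(M)$ and
\[
\sup_{|u-x|\le\varrho_n}|f_0(u)-f_0(x)|\to0\qquad\text{whenever }\varrho_n\to0.
\]
For a fixed model it suffices, as far as $F_0$ is concerned, that $f_0$ be continuous and positive near $x$, which is the assumption of \cite{GJ}. A kernel with H\"older continuous first derivatives lies in every $\mathcal C_a$. So the single choice $a=3$ serves all such kernels, including the six in the simulations of \cite{GJ}. The procedure does not use $M$.

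Put $\Lambda_1=K_2\lambda_1$, $\Lambda_2=K_1\lambda_2$ and $\Lambda=\Lambda_1+\Lambda_2$. For bounded weights these functions are Lipschitz on $[0,T]$.

\begin{condition}\label{cond:w}
The weights depend only on the first $2m$ pairs. For some constant $M'$, with probability tending to one,
\begin{equation}\label{eq:W}
0\le\lambda_1,\lambda_2\le M',\qquad|\Lambda(x)-1|\le L^{-a}.
\end{equation}
\end{condition}

This holds trivially for the weights $(1,0)$. From now on $c$ and $C$ denote positive constants depending only on $a,M,M',T,x$, and inequalities are asserted for $n$ beyond a threshold depending on the same quantities. Define
\[
\sigma^2=\frac{\int\lambda_1(z)^2g_0(x,z)\,d\nu(z)}{k_1(x,x)^2}+\frac{\int\lambda_2(z)^2g_0(z,x)\,d\nu(z)}{k_2(x,x)^2},\qquad\varkappa=\big(4f_0(x)\sigma^2\big)^{1/3}.
\]
Let $\mathbb W_1,\mathbb W_2$ be independent standard two-sided Brownian motions.

\begin{theorem}\label{thm:limit}
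Let $a>2$. Along every $a$-regular sequence of models, and for weights satisfying Condition \ref{cond:w},
\[
n^{1/3}\big(\hat F_n(x)-F_0(x)\big)/\varkappa\xrightarrow{d}\argmin_t\{\mathbb W_1(t)+t^2\},
\]
and, for every $y\in\mathbb R$,
\begin{equation}\label{eq:limit}
\Pi_n\Big(n^{1/3}\big(\hat F_G(x)-F_0(x)\big)\le\varkappa y\Big)\xrightarrow{d}\pb\Big(\argmin_t\{\mathbb W_1(t)+\mathbb W_2(t)+t^2\}\le y\ \Big|\ \mathbb W_1\Big).
\end{equation}
The same holds with strict inequality on the left.
\end{theorem}

For the weights $(1,0)$ we have $\varkappa=2^{2/3}f_0(x)^{1/3}g_1(x)^{1/3}k_1(x,x)^{-2/3}$. These are exactly the limits that \cite{EJZ,GJ} obtain from $Z_1$ when $k_1$ is a known convolution kernel.

\begin{proof}
Condition on the first $2m$ pairs. It suffices to treat deterministic sequences of resolvent estimates and weights that satisfy \eqref{eq:W} and arise on the event $\Omega_n$ of Appendix \ref{app:A}, whose probability tends to one. We have
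\begin{equation}\label{eq:varfun}
\int\lambda_1^2\,g_0(z,\cdot)\,d\nu=\int_{[0,z]}k_1(u,z)\,K_2(\lambda_1^2)(u)\,dF_0(u),
\end{equation}
and similarly for $\lambda_2$. These functions of $z$ are Lipschitz near $x$. Since $K_2(\lambda_1^2)\ge\Lambda_1^2$, $K_1(\lambda_2^2)\ge\Lambda_2^2$ and $\Lambda\ge1/2$ near $x$, we also get $c\le\sigma\le C$. Passing to subsequences, assume that $\sigma$ and $f_0(x)$ converge to positive limits $\sigma_*$ and $f_*$.

\emph{The drift.} Put $e_r=1-k_r\circ\hat p_r$. By \eqref{eq:KD}, $G_0\varphi_t=\int_0^t\Psi$, where
\begin{equation}\label{eq:Psi}
\Psi(t)=\int_{[0,t]}\Lambda\,dF_0-\beta(t),\qquad\beta(t)=\sum_{r=1}^2\int_{[0,t]}e_r(u,t)\Lambda_r(u)\,dF_0(u).
\end{equation}
Let $\mathcal M(t)=\int_x^t(\Psi(s)-\Psi(x))\,ds$. Lemma \ref{lem:drift} and regularity give
\begin{equation}\label{eq:drift}
\mathcal M(t)\ge c(t-x)^2\ \text{ on }[0,T],\qquad n^{2/3}\mathcal M(x+tn^{-1/3})\to f_*t^2/2\ \text{ locally uniformly}.
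\end{equation}
Because $a>2$, we have $\delta=o(n^{-1/3})$. Lemma \ref{lem:shift} therefore gives
\begin{equation}\label{eq:shiftsmall}
\hat\vartheta=F_0(x)-\Psi(x)+o_P(n^{-1/3}).
\end{equation}

\emph{The fluctuations.} Let $\mathbf Z_1,\dots,\mathbf Z_N$ be the pairs in the last part of the sample. A posterior draw can be represented as
\[
G=\frac{\Gamma+\sum_iV_i\delta_{\mathbf Z_i}}{|\Gamma|+\sum_iV_i},
\]
where the $V_i$ are standard exponential, $\Gamma$ is a gamma random measure with shape $\alpha$ and total mass $|\Gamma|$, and all are independent of each other and of the data. As $|\varphi_t|\le C$, uniformly in $t$,
\begin{equation}\label{eq:HG}
H_G(t)-G_0\varphi_t=(1+o_P(1))\,\mathbb U(t)+O_P(1/n),\qquad\mathbb U(t)=\frac1N\sum_iV_i\big(\varphi_t(\mathbf Z_i)-G_0\varphi_t\big).
\end{equation}
By the definition of $D_q$, we can write $\varphi_t=\varphi_t^\circ-\int_0^t\zeta_s\,ds$ with $|\zeta_s|\le C$ and
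\[
\varphi_t^\circ=\lambda_1(z_2)\hat p_1(z_1,z_1)\ind\{z_1\le t\}+\lambda_2(z_1)\hat p_2(z_2,z_2)\ind\{z_2\le t\}.
\]
On $|t-x|\le\varrho$, the increment $\mathbb U(t)-\mathbb U(x)$ is the centred sample mean of $V(\varphi^\circ_t-\varphi^\circ_x)$ plus a remainder whose supremum has expectation at most $C\varrho/\sqrt n$. This follows by bounding the variance of the sample mean of $V\zeta_s$ for each $s$, and that of $V$.

Each of the two terms of $V(\varphi_t^\circ-\varphi_x^\circ)$ is a fixed function times a signed indicator of an interval. These classes thus have polynomial uniform covering numbers, with constants free of $n$ and $\varrho$. The envelope $CV\sum_r\ind\{|z_r-x|\le\varrho\}$ has second moment at most $C\varrho$. The maximal inequality \cite[Theorem 2.14.1]{VW} gives
\begin{equation}\label{eq:max}
\ex\sup_{|t-x|\le\varrho}|\mathbb U(t)-\mathbb U(x)|\le C\sqrt{\varrho/n}.
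\end{equation}

For $t$ in a compact set, the functions $n^{1/6}V(\varphi^\circ_{x+tn^{-1/3}}-\varphi^\circ_x)$ have envelopes with bounded second moments that satisfy the Lindeberg condition. Their squared $L_2$ distances are at most $C|t-t'|$. By \cite[Theorem 2.11.22]{VW}, their empirical processes converge weakly once the covariances converge. Both measurements fall within $O(n^{-1/3})$ of $x$ with probability $O(n^{-2/3})$, so cross terms are negligible. Moreover $k_r(x,x)\hat p_r(x,x)\to1$ by Lemma \ref{lem:pilot}(b). By \eqref{eq:varfun}, the covariance function without the factor $V$ therefore tends to that of $\sigma_*\mathbb W_1$.

Now take $l$ conditionally independent posterior draws. Their multipliers satisfy $\ex V^{(i)}V^{(i')}=1+\ind\{i=i'\}$. Hence, jointly in $i\le l$ and locally uniformly in $t$,
\begin{equation}\label{eq:fclt}
n^{2/3}\big(\mathbb U^{(i)}(x+tn^{-1/3})-\mathbb U^{(i)}(x)\big)\rightsquigarrow\sigma_*\big(\mathbb W_1(t)+\mathbb W_2^{(i)}(t)\big),
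\end{equation}
where all the Brownian motions are independent.

\emph{The slope.} For one draw, and $x+tn^{-1/3}\in[0,T]$, put
\[
\mathbb Z_n(t)=n^{2/3}\big(H_G(x+tn^{-1/3})-H_G(x)\big)-n^{1/3}\big(F_0(x)-\hat\vartheta\big)t-\varkappa yt.
\]
The right derivative at $0$ of its greatest convex minorant is $n^{1/3}(\hat F_G(x)-F_0(x))-\varkappa y$. This number is negative if $\inf_{t\ge0}\mathbb Z_n<\inf_{t\le0}\mathbb Z_n$, and positive under the opposite strict inequality. By \eqref{eq:drift}--\eqref{eq:HG} and \eqref{eq:fclt}, $\mathbb Z_n$ converges weakly, locally uniformly, to
\[
\mathbb Z(t)=\sigma_*(\mathbb W_1+\mathbb W_2)(t)+f_*t^2/2-(4f_*\sigma_*^2)^{1/3}yt.
\]
Apply \eqref{eq:max} and Markov's inequality on the shells $2^iR\le|t|<2^{i+1}R$, and use the lower bound in \eqref{eq:drift}. For large $R$, this shows that $\mathbb Z_n>0$ on $|t|\ge R$, except with probability $CR^{-3/2}+o(1)$. As $\mathbb Z_n(0)=0$, the two one-sided infima converge to those of $\mathbb Z$, jointly over the $l$ draws.

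Almost surely $\mathbb Z$ has a unique minimizer \cite[Lemma 2.6]{KP}, and it is not $0$ because $\mathbb Z$ takes negative values. Substitute $t=(2\sigma_*/f_*)^{2/3}(y-s)$, and use stationarity of increments, reflection and scaling for all the Brownian motions at once. The event that the minimizer is positive becomes $\argmin_s\{\mathbb W_1(s)+\mathbb W_2^{(i)}(s)+s^2\}<y$, and equality has probability zero.

Thus the probability that all $l$ draws satisfy the inequality in \eqref{eq:limit}, strict or not, tends to the $l$-th moment of the right side of \eqref{eq:limit}. That probability is the $l$-th moment of the left side. Both sides lie in $[0,1]$, so convergence of moments proves \eqref{eq:limit}. Taking $V_i=1$ and $\Gamma=0$ gives the assertion for $\hat F_n$.
\end{proof}

Let $A$ be the distribution function of the right side of \eqref{eq:limit} at $y=0$, the Bayes--Chernoff distribution. It is continuous and strictly increasing on $[0,1]$ and satisfies $A(1-u)=1-A(u)$; see \cite{CG} and \cite[Section 2]{GJ}. For $0<\gamma<1$, let $\mathcal J_{n,\gamma}$ be the interval between the posterior quantiles of $\hat F_G(x)$ of orders $A^{-1}(\gamma/2)$ and $1-A^{-1}(\gamma/2)$.

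\begin{corollary}\label{cor:coverage}
Under the assumptions of Theorem \ref{thm:limit}, $\pb(F_0(x)\in\mathcal J_{n,\gamma})\to1-\gamma$, and $\mathcal J_{n,\gamma}$ has length $O_P(n^{-1/3})$.
\end{corollary}

\begin{proof}
Put $\tau=A^{-1}(\gamma/2)$. The interval lies above $F_0(x)$ exactly when $\Pi_n(\hat F_G(x)\le F_0(x))<\tau$. It lies below $F_0(x)$ if $\Pi_n(\hat F_G(x)<F_0(x))>1-\tau$, and only if this posterior probability is at least $1-\tau$. By \eqref{eq:limit} at $y=0$, each of the two events has limiting probability $A(\tau)=\gamma/2$. The length bound follows from \eqref{eq:limit} with $|y|$ large.
\end{proof}

With the weights $(1,0)$, the second measurement serves only to remove the unknown noise. Someone who knew the kernels could use it to learn more about $F_0$. We show that this gain is also available without the kernels. Define
\[
\mathcal I=k_1(x,x)^2\int_{z>x}\frac{k_2(x,z)^2}{g_0(x,z)}\,d\nu(z)+k_2(x,x)^2\int_{z>x}\frac{k_1(x,z)^2}{g_0(z,x)}\,d\nu(z).
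\]
Let $\mathcal B$ consist of $\{\dagger\}$ and of $\lceil L\rceil$ intervals of equal length that partition $(x,T]$. Put $\ell=n^{-1/12}$ and $w=\ell^{-2}(\ind_{(x,x+\ell]}-\ind_{(x-\ell,x]})$. For $B\in\mathcal B$ let
\[
\hat\kappa_1(B)=\frac{\mathbb P_m'[D_{\hat p_1}w(Z_1)\ind_B(Z_2)]}{\mathbb P_m'[D_{\hat p_1}w(Z_1)]},\qquad
\hat\tau_1(B)=\hat p_1(x,x)^2\,\frac{\mathbb P_m'(|Z_1-x|\le\ell,\ Z_2\in B)}{2\ell},
\]
and define $\hat\kappa_2,\hat\tau_2$ symmetrically. Set
\begin{equation}\label{eq:optw}
\hat{\mathcal I}=\sum_{r=1}^2\sum_{B\in\mathcal B}\frac{\hat\kappa_r(B)^2}{\hat\tau_r(B)},\qquad\lambda_r=\sum_{B\in\mathcal B}\frac{\hat\kappa_r(B)}{\hat{\mathcal I}\,\hat\tau_r(B)}\ind_B.
\end{equation}
If a value is undefined or negative, use the weights $(1,0)$ instead.

\begin{theorem}\label{thm:weights}
Let $a>2$, and fix a model in $\mathcal P_a(M)$ with $f_0$ continuous at $x$. Assume that $k_1(x,\cdot)$ and $k_2(x,\cdot)$ are positive on $[x,T]\cup\{\dagger\}$.
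\begin{itemize}
\item[(a)] The weights \eqref{eq:optw} satisfy Condition \ref{cond:w}, and $\sigma^2\to1/\mathcal I$ in probability. Thus Theorem \ref{thm:limit} and Corollary \ref{cor:coverage} apply, with $\varkappa\to(4f_0(x)/\mathcal I)^{1/3}$ in probability.
\item[(b)] Let $\eta\in C^1(\mathbb R)$ have compact support and $\inf\eta'>-f_0(x)$. Let $g_\eta$ be the density of the recorded pair when the kernels are kept fixed and $F_0$ is replaced by $F_0+n^{-1/3}\eta(n^{1/3}(\cdot-x))$. Then
\[
n\int\frac{(g_\eta-g_0)^2}{g_0}\,d(\nu\otimes\nu)\to\mathcal I\int\eta^2.
\]
\end{itemize}
\end{theorem}

By (b), the recorded pairs with \emph{known} kernels carry the Fisher information of the white noise model $\eta(t)\,dt+\mathcal I^{-1/2}d\mathbb W_1(t)$. By (a), our procedure isotonizes at this same noise level. The Cauchy--Schwarz inequality gives $\mathcal I\ge\sum_rk_r(x,x)^2/g_r(x)$, so the limiting scale is strictly smaller than that of the known-noise IIP based on one measurement. We do not claim that isotonization is an optimal decision rule in the white noise model.

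\begin{proof}
The assumptions imply that $g_0\ge c$ when both arguments exceed $x-c$. In this proof the constants may depend on the fixed model.

(a) Work on $\Omega_n$. By \eqref{eq:KD} and Lemma \ref{lem:pilot}(c), $K_1D_{\hat p_1}w$ differs from the triangular density $\xi$ on $[x-\ell,x+\ell]$ by at most $C\sqrt\delta/\ell$ in $L_1(F_0)$. The functions $K_2\ind_B$ are uniformly Lipschitz. So the numerator of $\hat\kappa_1(B)$ has conditional mean
\[
K_2\ind_B(x)\int\xi\,dF_0+O(\ell+b/\ell)
\]
and variance $O(1/(m\ell^3))$. The same holds for the denominator with $\ind_B$ replaced by $1$, and $\int\xi\,dF_0\ge1/M$. Also $\hat\tau_1(B)$ has mean $k_1(x,x)^{-2}\int_Bg_0(x,\cdot)\,d\nu+O(\ell+\epsilon)$ and variance $O(1/(m\ell))$. By Chebyshev's inequality, with probability tending to one and for all $B\in\mathcal B$,
\[
\Big|\hat\kappa_1(B)-\int_Bk_2(x,\cdot)\,d\nu\Big|+\Big|\hat\tau_1(B)-k_1(x,x)^{-2}\int_Bg_0(x,\cdot)\,d\nu\Big|\le n^{-1/15},
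\]
and symmetrically for $r=2$. The integrands are positive and are Lipschitz on $[x,T]$, and $\nu(B)\ge c/L$. Hence $\hat{\mathcal I}\to\mathcal I$ and
\[
\lambda_1(z)\to\frac{k_1(x,x)^2k_2(x,z)}{\mathcal I\,g_0(x,z)}\ind\{z>x\}
\]
uniformly, in probability, and likewise for $\lambda_2$. This gives the bounds on the weights and $\sigma^2\to1/\mathcal I$. Finally, by construction $\sum_{r,B}\lambda_r|_B\,\hat\kappa_r(B)=1$, so $|\Lambda(x)-1|\le CLn^{-1/15}$.

(b) Let $\eta_n$ be the perturbation of $F_0$ and $v=z_1\wedge z_2\wedge T$. Partial integration gives
\[
(g_\eta-g_0)(z_1,z_2)=\eta_n(v)k_1(v,z_1)k_2(v,z_2)+O(n^{-2/3}).
\]
The difference vanishes when $v$ is to the left of the support of $\eta_n$, and $g_0\ge c$ elsewhere. Now integrate separately over $z_1<z_2$ and $z_2<z_1$, and use $n\int\eta_n^2=\int\eta^2$.
\end{proof}

\section{Sharpness of the smoothness condition}

If the kernels are known, one may take $\hat p_r=p_r$, the weights $(1,0)$ and $\hat\vartheta=0$. Then $\beta=0$, and the proof of Theorem \ref{thm:limit} works for every $a\ge0$. The threshold in the next theorem is therefore caused entirely by not knowing the noise.

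\begin{theorem}\label{thm:sharp}
Let $a\ge0$.
\begin{itemize}
\item[(a)] For every sufficiently large $M$, with the infimum taken over all estimators,
\[
\inf_{\hat\theta}\sup_{\mathcal P_a(M)}\big(\ex(\hat\theta-F_0(x))^2\big)^{1/2}\asymp n^{-1/3}(\log n)^{(2-a)_+/3}.
\]
\item[(b)] Let $0<\gamma<1/2$. Intervals for $F_0(x)$ that have asymptotic coverage at least $1-\gamma$ and length $O_P(n^{-1/3})$ along every $a$-regular sequence exist if and only if $a>2$.
\end{itemize}
The lower bounds remain true if the measurements are uncensored and known to have the same kernel.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} For (b), use Corollary \ref{cor:coverage}. For (a), use the weights $(1,0)$ and truncate
\[
\hat\vartheta+n^{1/3}\big(H_n(x+n^{-1/3})-H_n(x)\big)
\]
to $[0,1]$. On $\Omega_n$, the second term has conditional variance $O(n^{-2/3})$ and, by Lemma \ref{lem:drift}, conditional mean $\Psi(x)+O(n^{-1/3})$. By Lemma \ref{lem:shift} and $\pb(\Omega_n^c)\le1/n$, the mean squared error is at most $C(n^{-2/3}+\delta^2)$.

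\emph{The alternative.} In the base model, $f_0(u)=2\exp(-2u)$ and both kernels equal $k(u,z)=\exp(u-z)\ind\{z\ge u\}$. The uncensored pair has density $g=2(z_1\wedge z_2)\exp(-z_1-z_2)$.

Fix $c_1,c_2>0$. The constants below do not depend on them, although the threshold for $n$ may. Let $h$ range over the powers of $2$ in $[n^{-1/4},n^{-1/5}]$, whose number is of order $L$. Put
\[
d_h=\frac{c_2b^2}{Lh},\qquad\rho=\frac{c_1c_2\delta}{L}.
\]
Then $\max h=o(\min d_h)$ and $\max d_h\to0$. Take a smooth $\phi$ supported in $(-1,1)$ with $\phi(y)=y^2/2$ near $0$, and a smooth probability density $v$ supported in $(1,2)$. Define
\[
\eta_h(z)=\rho h^2(\partial_z-1)(\partial_z-2)\,\phi\Big(\frac{z-x}h\Big),\qquad v_h(u)=\frac1{d_h}v\Big(\frac{x-u}{d_h}\Big),\qquad\eta=\sum_h\eta_h.
\]
We have $\eta_h(x)=\rho$ and $|\eta_h^{(i)}|\le C\rho h^{-i}$ for $i\le2$, and $\eta_h$ is orthogonal to $\exp(-z)$ and $\exp(-2z)$. The $v_h$ have disjoint supports, which lie to the left of the support of $\eta$. In the alternative model, the signal density and the common kernel are
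\[
\tilde f=f_0\,(1+\eta'),\qquad\tilde k(u,z)=k(u,z)-\exp(u-z)\sum_hv_h(u)\eta_h(z).
\]
These are probability densities, by orthogonality and because the relative perturbations tend to zero uniformly. The diagonal of the kernel is unchanged.

The function $\tilde k-k$ and its first derivatives are bounded by $C\rho/(hd_h)=Cc_1L^{-a}$, and its second derivatives by $Cc_1L^{-a}n^{1/4}$. Since $L^{-a}\min(1,n^{1/4}\varrho)\le C\omega(\varrho)$, it follows that $\|\tilde k-k\|\le Cc_1$. The alternatives thus form an $a$-regular sequence. Partial integration gives
\begin{equation}\label{eq:sep}
\tilde F(x)-F_0(x)=2\exp(-2x)\eta(x)+4\int_0^x\exp(-2u)\eta(u)\,du\ge c\,c_1c_2\delta.
\end{equation}

\emph{The distance.} Put $\zeta_h(z_1,z_2)=\eta_h(z_1)\big(\ind\{z_2>z_1\}-\int_0^{z_2}v_h\big)$. Expanding the mixture density $\tilde g$ gives, almost everywhere,
\[
\frac{\tilde g-g}{2\exp(-z_1-z_2)}=\sum_h\big(\zeta_h(z_1,z_2)+\zeta_h(z_2,z_1)\big)+\sum_h\eta_h(z_1)\eta_h(z_2)\int v_h^2.
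\]
The function $\zeta_h$ is bounded by $C\rho$ and vanishes outside $[x-h,x+h]\times[x-2d_h,x+h]$. Therefore
\[
\int|\zeta_h\zeta_{h'}|\le C\rho^2\,\frac{c_2b^2}L\,\min\Big(\frac h{h'},\frac{h'}h\Big),
\]
and the first sum has squared $L_2$ norm at most $Cc_2\rho^2b^2$. The second has $L_2$ norm at most $C\rho^2\sum_hh/d_h\le C\rho^2$, which is negligible in comparison. Both are supported near $(x,x)$, where $g\ge c$. By \eqref{eq:scales},
\begin{equation}\label{eq:chi}
n\int(\tilde g-g)^2/g\le Cc_1^2c_2^3.
\end{equation}
The total variation distance between the laws of the two samples is thus at most $(\exp(Cc_1^2c_2^3)-1)^{1/2}$.

\emph{Lower bound in (a).} Take $c_2=1$ and $c_1$ small. For large $M$ both models lie in $\mathcal P_a(M)$. Le Cam's two-point argument, with \eqref{eq:sep} and \eqref{eq:chi}, gives the lower bound $c\delta$. To obtain $cn^{-1/3}$, leave the kernel unchanged and use a single $\eta_h$ with $h=n^{-1/3}$ and $\rho=c_1h$. Then $\tilde g-g=2\exp(-z_1-z_2)\eta_h(z_1\wedge z_2)$. The left side of \eqref{eq:chi} is at most $Cc_1^2$, and the separation is at least $c\rho$.

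\emph{Necessity in (b).} If $a\le2$, then $\delta\ge cn^{-1/3}$. Take $c_1=R^4$ and $c_2=R^{-3}$ with $R$ large. The separation is at least $cRn^{-1/3}$, and the total variation distance is at most $CR^{-1/2}$. Under the base model, a valid interval therefore contains both $F_0(x)$ and $\tilde F(x)$ with probability at least $1-2\gamma-CR^{-1/2}-o(1)$. As $R$ is arbitrary, its length is not $O_P(n^{-1/3})$.
\end{proof}

\section{Conclusion}

For one-sided errors whose densities jump at zero, a second conditionally independent measurement can replace knowledge of the noise, even when the noise depends on the signal. With slightly more than one derivative of the kernels, the cube-root rate, the Bayes--Chernoff limit and the universal recalibration all persist. Theorem \ref{thm:sharp} says exactly how much more is needed on the logarithmic scale.

The results are asymptotic and concern a fixed point $x$. The sequences $b$ and $m$ were chosen to reach the threshold, and we have not studied their tuning in finite samples. Error densities that vanish at zero are not covered.

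\appendix
\section{Complementary results}\label{app:A}

Throughout this appendix, $a\ge0$ and the model lies in $\mathcal P_a(M)$. Then $g_0\le M^2$ on $[0,T]^2$ and $g_r\le M$ on $[0,T]$. By Bernstein's inequality, a union bound and \eqref{eq:scales}, for a suitable $C$ the event
\[
\Omega_n=\Big\{|(\mathbb P_m-G_0)(I_l\times I_i)|\le C\delta b^2,\ \ |(\mathbb P_m-G_0)(Z_r\in I_i)|\le C\delta b\ \text{ for all }l,i,r\Big\}
\]
has probability at least $1-1/n$. On it, for all step functions $\varphi$ and $s$,
\begin{equation}\label{eq:sampling}
|(\mathbb P_m-G_0)[\varphi(Z_1)s(Z_2)]|\le C\delta\|\varphi\|_1\|s\|_1,\qquad|(\mathbb P_m-G_0)[s(Z_r)]|\le C\delta\|s\|_1.
\end{equation}
We use $F_0$ for the measure as well as its distribution function. Put $\mu_i=b+F_0(I_{i-1}\cup I_i\cup I_{i+1})$, so that $\sum_i\mu_i\le C$.

\begin{lemma}\label{lem:disc}
For $q\in\mathcal C_a$, a step function $w$ and $u\in[0,T]$,
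\[
|K_r(D_qw-\overline{D_qw})(u)|\le C\|q\|\big(b^2|w(u)|+\epsilon\|w\|_1\big).
\]
\end{lemma}

\begin{proof}
Let $w_i$ be the value of $w$ on $I_i$. The oscillation of $D_qw$ on $I_i$ is at most $o_i=C\|q\|(b|w_i|+\omega(b)\|w\|_1)$. The cell containing $u$ contributes at most $Cbo_i$. On each later cell, $D_qw-\overline{D_qw}$ has mean zero and $k_r(u,\cdot)$ is Lipschitz, so the contribution is at most $Cb^2o_i$. Sum over the cells and use \eqref{eq:scales}.
\end{proof}

The next lemma shows that $\mathcal N(s)$ is an observable substitute for the $L_1(F_0)$ norm of $K_2s$. This is why no assumption on $F_0$ is needed away from $x$.

\begin{lemma}\label{lem:norm}
On $\Omega_n$, for all $j\le T/b$ and $s\in\mathcal S_j$,
\[
c\Big(\int|K_2s|\,dF_0+b\|s\|_1\Big)\le\mathcal N(s)\le C\Big(\int|K_2s|\,dF_0+b\sum_i|s_i|\mu_i\Big).
\]
\end{lemma}

\begin{proof}
On $(-\infty,T]$, the density $g_2(z)$ is the sum of $\int_{[0,z]}k_2(u,u)\,dF_0(u)$ and a Lipschitz function. With \eqref{eq:sampling}, this gives
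\begin{equation}\label{eq:mu}
c(b+F_0(I_i))\le\hat\mu_i\le C\mu_i.
\end{equation}
Let $\phi=K_2s$ and $y(z)=\int_{[0,z]}k_1(u,z)\phi(u)\,dF_0(u)$. Let $y_l$ be the average of $y$ over $I_l$, with $y_0=0$. By \eqref{eq:sampling},
\begin{equation}\label{eq:y}
\sum_l|\hat y_l(s)-y_l|\le C\epsilon\|s\|_1\le Cb\|s\|_1.
\end{equation}
The total variation of $y$ on $(-\infty,T]$ is at most $C\int|\phi|\,dF_0$. This proves the upper bound.

Clearly $\mathcal N(s)\ge b\|s\|_1$. For the remaining bound, let $\Sigma$ be continuous and linear on each cell, with $\Sigma(t_l)=\exp(-4M^2t_l)\operatorname{sign}\phi(t_l)$. Since $\phi(T)=0$, we have $\Sigma(T)=0$, and so
\[
K_1(-\Sigma')(u)=k_1(u,u)\Sigma(u)+\int_u^T\partial_2k_1(u,z)\Sigma(z)\,dz.
\]
This function is bounded by $C$. As $|\Sigma(z)|\le2\exp(-4M^2z)$, the integral is at most $\exp(-4M^2u)/(2M)$ in absolute value.

If the continuous function $\phi$ has no zero on the closure of $I_i$, then on that cell $\Sigma$ has the sign of $\phi$, and $|\Sigma(u)|\ge\exp(-4M^2u)$ by convexity. There $\phi\,K_1(-\Sigma')\ge c|\phi|$. On any other cell, $|\phi|$ is bounded by its oscillation, which is at most $Cb(|s_i|+\|s\|_1)$. Hence
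\[
c\int|\phi|\,dF_0\le\int\phi\,K_1(-\Sigma')\,dF_0+Cb\sum_i|s_i|F_0(I_i)+Cb\|s\|_1.
\]
The first term on the right equals $-\int_0^T\Sigma'y=\sum_l\Sigma(t_{l-1})(y_l-y_{l-1})$. By \eqref{eq:mu} and \eqref{eq:y}, all three terms are at most $C\mathcal N(s)$.
\end{proof}

\begin{lemma}\label{lem:pilot}
Let $U=[x-1/(2M),x+1/(2M)]$ and $e_r=1-k_r\circ\hat p_r$. On $\Omega_n$, for $r=1,2$:
\begin{itemize}
\item[(a)] $\|\hat p_r\|+\|e_r\|\le C$;
\item[(b)] $|e_r(u,t)|\le C\epsilon$ for $u\le t$ in $U$;
\item[(c)] $\int_{[0,t]}e_r(u,t)^2\,dF_0(u)\le C\delta$ for $t\in U$;
\item[(d)] $\int_0^T\int_{[0,t]}|e_r(u,t)|\,dF_0(u)\,dt\le C\sqrt b$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry take $r=1$, and write $e=e_1$.

\emph{The basic inequality.} For $s\in\mathcal S_j$, the function $K_2s$ vanishes on $[t_{j-1},\infty)$, while $\chi_j$ vanishes on $[0,t_{j-1})$. By \eqref{eq:KD}, \eqref{eq:sampling} and Lemmas \ref{lem:disc} and \ref{lem:norm}, for every $q\in\mathcal C_a$ the quantity $\mathbb P_m[(1-\overline{D_q\chi_j}(Z_1))s(Z_2)]$ differs by at most $C\epsilon(1+\|q\|)\mathcal N(s)$ from
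\[
\int_{[0,t_{j-1})}K_2s(u)\int(1-k_1\circ q)(u,t)\chi_j(t)\,dt\,dF_0(u).
\]
This integral is zero for $q=p_1$. Hence $\mathcal R(p_1)\le C\epsilon$ by Lemma \ref{lem:algebra}, and so $\mathcal R(\hat p_1)+\epsilon\|\hat p_1\|\le C\epsilon$. With Lemma \ref{lem:algebra}, this proves (a).

Put $\bar e_j(u)=\int e(u,t)\chi_j(t)\,dt$ for $u\le t_{j-1}$. Applying the same comparison to $\hat p_1$ gives
\begin{equation}\label{eq:basic}
\Big|\int(K_2s)\,\bar e_j\,dF_0\Big|\le C\epsilon\Big(\int|K_2s|\,dF_0+b\sum_i|s_i|\mu_i\Big),\qquad s\in\mathcal S_j.
\end{equation}
Fix $j\ge2$ and set
\[
Q=\Big(\int_{[0,t_{j-1})}\bar e_j^2\,dF_0\Big)^{1/2},\qquad S=\sup_{I_{j-1}}|\bar e_j|.
\]
Both are at most $C$. Let $\xi$ be continuous, linear on each cell and zero on $[t_{j-1},\infty)$. Put $w=-\xi'$ and $[w]=\sum_i|w_i|\mu_i$, which dominates both $\|w\|_1$ and $\int|w|\,dF_0$. Take $s=\overline{D_{p_2}w}$. It belongs to $\mathcal S_j$, and $|s_i|\le C(|w_i|+\|w\|_1)$. Since $K_2D_{p_2}w=\xi$, Lemma \ref{lem:disc} gives $|K_2s-\xi|\le C(b^2|w|+\epsilon\|w\|_1)$. Thus \eqref{eq:basic} yields
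\begin{equation}\label{eq:test}
\Big|\int\xi\,\bar e_j\,dF_0\Big|\le C\epsilon\Big(\int|\xi|\,dF_0+(b+Q)[w]\Big)+Cb^2\int|w\,\bar e_j|\,dF_0.
\end{equation}

\emph{A global test function.} Let $\xi$ agree with $\bar e_j$ at $t_0,\dots,t_{j-2}$. On $[0,t_{j-2})$, part (a) gives $|\xi-\bar e_j|\le C\epsilon$ and $|w|\le C$. On $I_{j-1}$ we have $|\xi|\le S$ and $|w|\le S/b$. Therefore
\begin{gather*}
Q^2\le\int\xi\,\bar e_j\,dF_0+C\epsilon Q+2S^2\mu_{j-1},\qquad\int|\xi|\,dF_0\le Q+C\epsilon+S\mu_{j-1},\\
[w]\le C+S\mu_{j-1}/b,\qquad\int|w\,\bar e_j|\,dF_0\le CQ+S^2\mu_{j-1}/b.
\end{gather*}
Combining these with \eqref{eq:test}, we obtain
\begin{equation}\label{eq:Q}
Q^2\le C\epsilon(b+Q)\big(1+S\mu_{j-1}/b\big)+CS^2\mu_{j-1}.
\end{equation}
In particular $Q^2\le C\mu_{j-1}$. For $t\in I_j$, the inner integral in (d) is then at most $C(\mu_{j-1}^{1/2}+b+F_0(I_j))$, and for $t\in I_1$ it is at most $C$. Summation over $j$ and the Cauchy--Schwarz inequality give (d).

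\emph{Local test functions.} Call a cell \emph{interior} if it and its two neighbours lie in $[x-1/M,x+1/M]$. Suppose that $I_{j-2}$ and $I_{j-1}$ are interior. Let $i\le j-2$ be such that $I_i$ and $I_{i+1}$ are interior, and let $\xi$ be the hat function of height one on $I_i\cup I_{i+1}$. Then $\int\xi\,dF_0\asymp b$ and $[w]\le C$.

By the mean value theorem, $\int\xi\bar e_j\,dF_0=\bar e_j(u_i)\int\xi\,dF_0$ for some $u_i\in[t_{i-1},t_{i+1}]$. On this interval $|\bar e_j|\le|\bar e_j(u_i)|+Cb$. So \eqref{eq:test} gives $|\bar e_j(u_i)|\le C\epsilon(1+Q/b)+Cb(|\bar e_j(u_i)|+b)$, and hence
\begin{equation}\label{eq:local}
|\bar e_j(u_i)|\le C\epsilon(1+Q/b).
\end{equation}
Taking $i=j-2$ shows that $S\le C(b+Q)$. Since $\mu_{j-1}\le Cb$, inequality \eqref{eq:Q} becomes
\[
Q^2\le C\epsilon(b+Q)+Cb(b+Q)^2.
\]
As $b\to0$, $b^3\le\delta$ and $\epsilon^2\le\delta$, it follows that $Q^2\le C\delta$. In particular $Q\le Cb$, and \eqref{eq:local} gives $|\bar e_j(u_i)|\le C\epsilon$. By the mean value theorem again, $|e|\le C\epsilon$ at some point of $[t_{i-1},t_{i+1}]\times[t_{j-1},t_j]$.

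\emph{Proof of (b).} For $u\le t$ in $U$, consider the square $[u-12b,u]\times[t,t+12b]\subset\Delta$. Each of its corner squares of side $3b$ contains one of the rectangles just described, and hence a point where $|e|\le C\epsilon$. Three such points span a triangle of area at least $cb^2$. On the large square, $e$ is within $C\epsilon$ of an affine function, by (a). This affine function is $O(\epsilon)$ at the three points, and therefore on the whole square.

\emph{Proof of (c).} Let $t\in U\cap I_j$. For $u<t_{j-1}$, the function $e(u,\cdot)$ is within $C\epsilon$ of an affine function on $I_j\cup I_{j+1}$. Hence $|e(u,t)|\le C(|\bar e_j(u)|+|\bar e_{j+1}(u)|+\epsilon)$, and we apply $Q^2\le C\delta$ for $j$ and $j+1$. For $u\in[t_{j-1},t]$ we have $|e(u,t)|\le|e(t,t)|+Cb\le Cb$. These $u$ contribute at most $Cb^3\le C\delta$.
\end{proof}

\begin{lemma}\label{lem:drift}
Assume $\Omega_n$ and \eqref{eq:W}, and let $\Psi,\beta$ be as in \eqref{eq:Psi}. For $|t-x|\le1/(4M)$,
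\[
|\beta(t)-\beta(x)|\le CL^{-a/2}|t-x|,\qquad|\Psi(t)-\Psi(x)|\le C|t-x|.
\]
If $a>0$, then $\int_x^t(\Psi(s)-\Psi(x))\,ds\ge c(t-x)^2$ for all $t\in[0,T]$.
\end{lemma}

\begin{proof}
On this neighbourhood $\beta$ is absolutely continuous, with derivative
\[
\sum_r\Big(e_r(t,t)\Lambda_r(t)f_0(t)+\int_{[0,t]}\partial_2e_r(u,t)\Lambda_r(u)\,dF_0(u)\Big).
\]
Taylor's formula gives $|\partial_2e_r(u,t)|\le(|e_r(u,t)|+|e_r(u,t+b)|)/b+CL^{-a}$. By Lemma \ref{lem:pilot}, $|\beta'|\le C(\epsilon+\sqrt\delta/b+L^{-a})\le CL^{-a/2}$. This proves the first two bounds.

Let $a>0$. Then $\Lambda f_0\ge c$ on a fixed neighbourhood of $x$, and the last assertion follows there. For $t$ outside this neighbourhood, the nondecreasing function $\int_{[0,\cdot]}\Lambda\,dF_0$ contributes at least a positive constant. The function $\beta$ contributes at most $\int_0^T|\beta|+T|\beta(x)|$ in absolute value, which tends to zero by Lemma \ref{lem:pilot}(c) and (d).
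\end{proof}

\begin{lemma}\label{lem:shift}
Assume $\Omega_n$ and \eqref{eq:W}. Conditionally on the first $2m$ pairs,
\[
\ex\big(\hat\vartheta-F_0(x)+\Psi(x)\big)^2\le C\delta^2.
\]
\end{lemma}

\begin{proof}
Let $|\pi|\le C$ and $0<h\le b$. We claim that on $[x-h,x+h]$ the function $t\mapsto\int_{[0,t]}e_r(u,t)\pi(u)\,dF_0(u)$ differs from an affine function by at most
\begin{equation}\label{eq:affine}
ChL^{-a}\Big(b+\int_{[0,x]}|\pi|\,dF_0\Big).
\end{equation}
Indeed, the range $u>x-h$ contributes at most $C\epsilon h$, by Lemma \ref{lem:pilot}(b). For $u\le x-h$, the function $e_r(u,\cdot)$ is within $Ch\omega(h)\le ChL^{-a}$ of its tangent at $x$.

\emph{The mean of $\psi$.} By \eqref{eq:KD},
\[
\ex[S_l\mid X=u]=\int w_l(t)\big(\ind\{u>t\}+e_1(u,t)\ind\{u\le t\}\big)\,dt.
\]
The function $\pi_j(u)=\ex[S_j'\mid X=u]$ has the same form, with $v_j$ and $e_2$. Thus $|\pi_j|\le C$, and $\pi_j=1$ on $(x-d_j,\infty)$. Jensen's inequality and Lemma \ref{lem:pilot}(c) give
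\begin{equation}\label{eq:pi}
\int_{[0,x-2d_j]}\pi_j^2\,dF_0\le C\delta,\qquad\text{and hence}\qquad\int_{[0,x]}|\pi_j|\,dF_0\le C(b+d_j).
\end{equation}
Put $R_j(t)=\int_{[0,t]}e_1(u,t)\pi_j(u)\,dF_0(u)$. Since $h_l\le d_j$ for all $l$ and $j$, conditional independence gives
\[
G_0(S_lS_j')=\int w_l\,(1-F_0+R_j).
\]
The terms $1-F_0$ telescope in \eqref{eq:shift}, so that
\[
G_0\psi=\int w_JF_0-\int w_0R_0-\sum_{j=1}^J\int(w_j-w_{j-1})R_j.
\]

For $|t-x|\le h_0$, split the integral defining $R_0(t)$ at $x-2d_0$. The lower part is $O(\delta)$ by the Cauchy--Schwarz inequality, \eqref{eq:pi} and Lemma \ref{lem:pilot}(c). The upper part is $O(\epsilon h_0)=O(\delta)$ by Lemma \ref{lem:pilot}(b).

Next, $w_j-w_{j-1}$ annihilates affine functions. By \eqref{eq:affine} and \eqref{eq:pi}, the sum over $j$ is bounded in absolute value by
\[
CL^{-a}\sum_{j=1}^Jh_j(b+d_j)\le CL^{-a}\big(bh_0+Jb^2/L\big)\le C\delta.
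\]
Therefore $G_0\psi=\int w_JF_0+O(\delta)$.

\emph{The variance of $\psi$.} With $w_{-1}=w_0$, and since $w_j\le2w_{j-1}$,
\[
|\psi|\le C\sum_{j=0}^J\big(1+w_{j-1}(Z_1)\big)\big(1+v_j(Z_2)\big).
\]
The joint and marginal densities are bounded, and the $v_j$ have disjoint supports. Hence
\[
G_0\psi^2\le C\Big(J^2+\frac1{h_J}+\frac1{d_0}+\sum_{j=0}^J\frac1{h_jd_j}\Big)\le\frac{CL^2}{b^2}.
\]
By \eqref{eq:scales}, $\mathbb G_N\psi$ has variance at most $C\delta^2$.

\emph{The difference quotient.} The second term of $\hat\vartheta$ in \eqref{eq:shift} has mean $\int w_J\Psi$ and variance at most $C/(nh_J)\le C\delta^2$. It remains to compare $\int w_J(F_0-\Psi)$ with $F_0(x)-\Psi(x)$. We have
\[
F_0(t)-\Psi(t)=\int_{[0,t]}(1-\Lambda)\,dF_0+\beta(t).
\]
On $[x-h_J,x+h_J]$, the first term varies by at most $Ch_J(L^{-a}+h_J)$, by \eqref{eq:W}. The second is within $Ch_JL^{-a}$ of an affine function, by \eqref{eq:affine}. Since $h_J\asymp b^2$, both bounds are $O(\delta)$. As $w_J$ is symmetric about $x$, the proof is complete.
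\end{proof}

\section{The integral equation}\label{app:B}

The following is an application of the classical theory of Volterra equations. For convolution kernels, compare \cite[Lemma 1]{EJZ}.

\begin{lemma}\label{lem:algebra}
For $k,q\in\mathcal C_a$ we have $\|k\circ q\|\le C\|k\|\|q\|$. If $\|k\|\le M$ and $k(u,u)\ge1/M$ on $[0,T]$, there is a unique $p\in\mathcal C_a$ with $k\circ p=1$, and $\|p\|\le C$.
\end{lemma}

\begin{proof}
Differentiate the second expression in \eqref{eq:product} in $u$, and the first in $t$:
\begin{align}
\partial_1(k\circ q)(u,t)&=\partial_1k(u,t)q(t,t)+k(u,u)\partial_1q(u,t)-\int_u^t\partial_1k(u,z)\partial_1q(z,t)\,dz,\label{eq:d1}\\
\partial_2(k\circ q)(u,t)&=\partial_2k(u,t)q(t,t)+k(u,u)\partial_2q(u,t)+\int_u^t\partial_2k(u,z)\partial_2q(z,t)\,dz.\label{eq:d2}
\end{align}
Only first derivatives occur, and $h\le C\omega(h)$. This proves the product bound.

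Suppose that $f$ and $l$ are continuous on $\Delta$, bounded by $C$, and have modulus of continuity at most $C\omega$. Successive approximation shows that
\[
y(u,t)=f(u,t)+\int_u^tl(u,z)y(z,t)\,dz
\]
has a unique continuous solution, which is bounded by a constant. Its modulus of continuity is at most a constant times $\omega$. In $u$ this follows directly from the equation, and in $t$ from Gronwall's inequality.

Let $y_1$ and $y_2$ solve the equations of this type obtained by setting the right sides of \eqref{eq:d1} and \eqref{eq:d2} to zero, with $q(t,t)$ replaced by $1/k(t,t)$ and $\partial_iq$ by $y_i$. Put
\[
p(u,t)=\frac1{k(t,t)}-\int_u^ty_1(z,t)\,dz,\qquad\tilde p(u,t)=\frac1{k(u,u)}+\int_u^ty_2(u,s)\,ds.
\]
For $q=p$, the second expression in \eqref{eq:product} equals $1$ on the diagonal and has zero derivative in $u$. So it equals $1$ everywhere, and by partial integration so does the first. For $q=\tilde p$, the first expression equals $1$ on the diagonal and has zero derivative in $t$. Thus $p$ and $\tilde p$ are continuous solutions of the same Volterra equation of the second kind. That solution is unique, so $p=\tilde p$ and $\nabla p=(y_1,y_2)$. Hence $\|p\|\le C$.
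\end{proof}

\end{document}
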